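\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\irg}[2]{[#1\!:\!#2]}
\newcommand{\nn}[1]{\|#1\|_{L^2}}
\def\x{\mathbf x}\def\y{\mathbf y}\def\z{\mathbf z}\def\w{\mathbf w}
\def\uu{\mathbf u}\def\g{\mathbf g}\def\e{\mathbf e}\def\m{\mathbf m}
\def\av{\mathbf a}\def\sv{\mathbf s}\def\oo{\mathbf o}\def\bxi{\bm\xi}
\def\Ab{\mathsf A}\def\Cb{\mathsf C}\def\Gb{\mathsf G}\def\Hb{\mathsf H}
\def\Ib{\mathsf I}\def\Tb{\mathsf T}\def\Xb{\mathsf X}\def\Yb{\mathsf Y}\def\Zb{\mathsf Z}
\def\DD{\mathcal D}\def\II{\mathcal I}\def\LL{\mathcal L}\def\MM{\mathcal M}
\def\PP{\mathcal P}\def\UU{\mathcal U}\def\YY{\mathcal Y}\def\ZZ{\mathcal Z}
\def\CMP{\mathcal{CMP}}\def\CPI{\mathcal{CPI}}\def\CPP{\mathcal{CPP}}
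\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\spb}{sp}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\full}{full}
\DeclareMathOperator{\unsat}{unsat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Worst-Case Optimality of the Sparse Completely Positive Relaxation for Two-Stage Quadratic Programs with Regular Recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gabl, following Bomze et al., studied a relaxation of two-stage stochastic quadratic programs with one completely positive block per scenario. He found its bounds almost indistinguishable from those of the much larger full model. We show that, in the worst case, this sparse relaxation cannot be improved. We fix finitely many second-stage problems and their probabilities, and let the positive definite first-stage cost, the technology matrices and the number of scenarios vary. The second-stage problems may be nonconvex and need not have complete recourse. We require that their value functions have rational polyhedral domains and local Lipschitz constants of at most linear growth. In every such class, any gap of the sparse relaxation reappears, up to an arbitrarily small error, as a gap of the full model, of the dense moment hierarchy up to a level polynomial in the number of scenarios, and of every objective-independent semidefinite relaxation of polynomial size. The corresponding decision problem is NP-hard. Conversely, a two-parameter Gaussian rounding of the sparse solution attains the worst-case guarantee. Finally, for simplex recourse and Gaussian technology matrices in a high-dimensional regime, we prove that the sparse and the full bound have a common limit, which can be strictly below the limit of the optimal value.
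\end{abstract}

\section{Introduction}

In \cite{Gabl}, Gabl investigated quadratic optimization problems in which a first-stage vector $\x$ interacts with $S$ scenario vectors $\y_i$ that do not interact with one another. Burer's reformulation \cite{Burer09} of such a problem has one completely positive constraint whose order grows with $S$, and its doubly nonnegative relaxation, the \emph{full model}, soon becomes too large to solve. The \emph{sparse relaxation}, introduced in \cite{BGMP} for the two-stage standard quadratic problem, keeps only the $S$ blocks that belong to the pairs $(\x,\y_i)$. In the experiments of \cite{BGMP,Gabl} the two bounds nearly coincide, even on instances where both miss the optimal value.

Gabl showed that an exact sparse model results if the blocks are required to lie jointly in a cone $\CMP$ of completable tuples. The sparse relaxation uses a larger cone $\CPI$, and the loss is called the \emph{completability gap}. He proposed to narrow it by inner and outer approximations of $\CMP$. This leaves two questions. Does the large matrix of the full model buy a better guarantee? And does any tractable outer approximation of $\CMP$ have a better guarantee than $\CPI$?

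We study these questions for problems of the form
\begin{equation}\label{eq:P}
\val(I):=\inf_{\x\in\R^n,\,\y_i}\Big\{\x\T\Ab\x+\sum_{i=1}^S p_i\,q_i(\Tb_i\x,\y_i)\ :\ (\Tb_i\x,\y_i)\in\ZZ_i,\ i\in\irg1S\Big\}.
\end{equation}
Here $\Ab$ is positive definite, the $p_i$ are probabilities and the $\Tb_i$ are technology matrices. Each \emph{recourse problem} $(\ZZ_i,q_i)$ consists of a set and a possibly indefinite quadratic function. First-stage constraints and indefinite first-stage terms can be moved into the recourse problems.

Matrix completion theorems \cite{Grone,Drew,KKT,Gabl25} give conditions under which sparsification loses nothing, but they say little once a gap is present. A closer precedent is Raghavendra's theorem \cite{Rag}: for constraint satisfaction problems, every gap of a basic semidefinite relaxation yields hardness under the Unique Games Conjecture, of which a proof was recently announced \cite{UGC}. That theorem concerns variables with finite domains, whereas the scenarios in the sparse relaxation share just two moments of a real, possibly unbounded vector. We do not use either result. For linear relaxations of constraint satisfaction problems, a passage from weak to strong gaps is due to \cite{GT}. Closest in method are \cite{GRSW,BRS}, which prove sharp NP-hardness for particular geometric problems by combining smooth label cover \cite{Khot} with the central limit theorem. We follow that scheme and add the analytic form of parallel repetition of Dinur and Steurer \cite{DS}.

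\subsubsection*{Contribution}
We fix finitely many recourse problems and their probabilities. We assume that they are \emph{regular} (Section~\ref{sec:inst}), which holds for instance if the $\ZZ_i$ are rational polytopes. Suppose that one instance with these data has sparse bound below $c$ and optimal value above $s>c$. Our main result, Theorem~\ref{thm:main}, says that among the instances with the same recourse problems and probabilities:
\begin{itemize}
\item it is NP-hard to distinguish optimal value below $c$ from optimal value above $s$;
\item the same gap occurs for the full model and for $S^{\theta}$ levels of the dense moment hierarchy, for some $\theta>0$;
\item the same gap occurs for every semidefinite outer approximation of $\CMP$ of polynomial size.
\end{itemize}
The last two statements need no complexity assumption. So in the worst case both questions have a negative answer. Theorem~\ref{thm:round} gives a matching upper bound by Gaussian rounding. Theorem~\ref{thm:random} shows, for one natural random model, that asymptotic agreement of the full and the sparse bound is also typical.

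\subsubsection*{Outline}
Section~\ref{sec:bounds} defines the bounds that we compare. Section~\ref{sec:embed} turns a single gap into an embedding of Max-3-SAT, and Section~\ref{sec:main} derives the main result from it. Section~\ref{sec:random} treats random instances.

\subsection*{Notation}
Matrices are sans-serif, vectors are bold, and $\irg lk=\{l,\dots,k\}$. We write $\e$ for the all-ones vector, $\Delta$ for the unit simplex, $\bullet$ for the Frobenius product and $\g$ for a standard Gaussian vector. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\nn{\bxi}=(\E\|\bxi\|^2)^{1/2}$. The Wasserstein distance $W_2(\bxi,\bxi')$ is the least value of $\nn{\bxi-\bxi'}$ over all couplings of the two laws.

\section{The sparse bound and its competitors}\label{sec:bounds}

\subsection{Instances and the sparse bound}\label{sec:inst}
A recourse problem $(\ZZ,q)$ has the value function $\varphi(\uu):=\inf\{q(\uu,\y):(\uu,\y)\in\ZZ\}$. Its domain $\UU$ is the projection of $\ZZ$ to the $\uu$-coordinates. We call the problem \emph{regular} if $\UU$ is a nonempty rational polyhedron (possibly the whole space), $\varphi$ is finite on $\UU$, and for some $L$
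\begin{equation}\label{eq:lip}
|\varphi(\uu)-\varphi(\uu')|\le L\,(1+\|\uu\|+\|\uu'\|)\,\|\uu-\uu'\|,\qquad \uu,\uu'\in\UU .
\end{equation}
This holds for every $q$ if $\ZZ=\R^m\times\YY$ with $\YY$ nonempty and compact, which allows integer recourse. It also holds if $\ZZ$ is a nonempty rational polytope, because the fibres of a polytope depend on $\uu$ in a Lipschitz manner \cite{Hoffman}.

A \emph{profile} $\mu$ is a finite list of regular recourse problems with rational probabilities, where zero is allowed. The class $\II(\mu)$ consists of the instances \eqref{eq:P} with rational data $\Ab\succ0$, $\Tb_i$, $p_i\ge0$, in which each scenario carries a problem from the list and each listed problem has its prescribed total probability. The numbers $n$ and $S$ are arbitrary. For an instance we put
\[
\PP_i:=\{(\x,\y):(\Tb_i\x,\y)\in\ZZ_i\},\qquad \DD_i:=\{\x:\Tb_i\x\in\UU_i\},\qquad \DD:=\bigcap_i\DD_i,
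\]
and $f_i(\x):=\x\T\Ab\x+\varphi_i(\Tb_i\x)$. Then $\val(I)$ is the infimum of $f:=\sum_ip_if_i$ over $\DD$.

Let $\MM_i$ be the closed convex hull of the matrices $(1,\x,\y)(1,\x,\y)\T$ with $(\x,\y)\in\PP_i$. A \emph{sparse solution} is a tuple
\begin{equation}\label{eq:blocks}
\begin{pmatrix}1&\bar\x\T&\bar\y_i\T\\ \bar\x&\Xb&\Zb_i\T\\ \bar\y_i&\Zb_i&\Yb_i\end{pmatrix}\in\MM_i,\qquad i\in\irg1S,
\end{equation}
with common $\bar\x$ and $\Xb$. Its \emph{value} is the linearized objective of \eqref{eq:P}, and the \emph{sparse bound} $\spb(I)$ is the infimum of these values.

Suppose that $\PP_i$ is a nonempty affine slice of a closed convex cone $\mathcal K_0\times\mathcal K_i$. Then $\MM_i$ is described by membership in the set-completely positive cone $\CPP(\R_+\times\mathcal K_0\times\mathcal K_i)$, the linear equations and their squares \cite{Burer12}. In this case $\spb(I)$ is exactly the $\CPI$ bound of \cite{Gabl}. For example, a two-stage standard quadratic problem has the form \eqref{eq:P} with $\Ab=\Tb_i=\Ib$ and $\ZZ_i=\Delta$, the rest of the first-stage cost being included in $q_i$.

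\subsection{Dense bounds and semidefinite outer approximations}
For $d\ge1$, consider linear functionals $\LL$ on the polynomials of degree at most $2d$ in $(\x,\y_1,\dots,\y_S)$ such that $\LL(1)=1$ and
\begin{equation}\label{eq:dense}
\LL(h^2g)\ge0\qquad\text{whenever }\deg(h^2g)\le2d .
\end{equation}
Here $h$ is any polynomial, and $g$ is any polynomial in the pairs $(\Tb_i\x,\y_i)$ of at most $d$ scenarios that is nonnegative on the feasible set. The \emph{dense bound} $\den_d(I)$ is the infimum of $\LL(\text{objective})$.

This bound is deliberately strong. It dominates level $d$ of Lasserre's hierarchy for any polynomial description of the sets $\ZZ_i$. Already $\den_2$ dominates the full model, since \eqref{eq:dense} gives positive semidefiniteness of the whole moment matrix and nonnegativity of all products of two sign constraints. The following variant of an observation of Natarajan and Teo \cite{NT} compares it with the sparse bound.

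\begin{lem}\label{lem:NT}
Let $\PP_i\neq\emptyset$, and let $\LL$ be a linear functional on the quadratic polynomials in $(\x,\y)$ with $\LL(1)=1$. Suppose that $\LL$ is nonnegative on squares, and on those quadratic polynomials in $(\Tb_i\x,\y)$ that are nonnegative on $\PP_i$. Then the moment matrix of $\LL$ lies in $\MM_i$. In particular, $\spb\le\den_1\le\den_2\le\dots\le\val$ on feasible instances.
\end{lem}
\begin{proof}
By separation it suffices to show $\LL(g)\ge0$ for each quadratic $g$ that is nonnegative on $\PP_i$. Let $\sv$ be coordinates of the component of $\x$ in $\ker\Tb_i$. Write $g=\sv\T\Hb\sv+2\sv\T\bm\ell+g_1$, where $\bm\ell$ is affine and $g_1$ is quadratic in $(\Tb_i\x,\y)$. With the pseudoinverse $\Hb^+$ and $\bm\ell_0:=(\Ib-\Hb\Hb^+)\bm\ell$ we have
\[
g=(\sv+\Hb^+\bm\ell)\T\Hb(\sv+\Hb^+\bm\ell)+2\sv\T\bm\ell_0+(g_1-\bm\ell\T\Hb^+\bm\ell).
\]
Since $\sv$ is unconstrained in $\PP_i$, we get $\Hb\succeq0$, and on $\PP_i$ the vector $\bm\ell_0$ vanishes and the last term is nonnegative. So $\LL$ is nonnegative on the first and the last term. Moreover $\LL(\|\bm\ell_0\|^2)=0$, and $\LL(\sv\T\bm\ell_0)=0$ follows by Cauchy--Schwarz.
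\end{proof}

A \emph{constraint system} is a list of recourse problems and technology matrices, without $\Ab$ and the $p_i$. A \emph{semidefinite relaxation of size $r$} of such a system is a set $\mathcal Q$ of tuples of the shape \eqref{eq:blocks} with two properties. It contains the tuple of rank-one blocks of each feasible point, and it is an affine image of an affine slice of the cone of positive semidefinite $r\times r$ matrices. Given $\Ab$ and the $p_i$, its bound is the infimum of the linearized objective over $\mathcal Q$. Every semidefinite representable outer approximation of $\CMP$, together with the linear constraints of the model in \cite{Gabl}, is a relaxation of this kind.

\subsection{The worst-case guarantee}
For a profile $\mu$ and $c\in\R$ define
\[
\Gamma_\mu(c):=\sup\{\val(I):I\in\II(\mu),\ \spb(I)<c\}.
\]
Thus the sparse bound certifies $\val(I)\ge c$ whenever $\val(I)>\Gamma_\mu(c)$, and no smaller threshold has this property. We will show that its competitors need the same threshold.

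\begin{exmp}
Let $\mu$ consist of the single problem $\ZZ=\R\times[-1,1]$, $q(u,y)=uy$. Eliminating $\x$ leaves the maximization of a positive semidefinite form over a cube, and the sparse bound becomes the usual semidefinite bound. Here $\Gamma_\mu(c)=2c/\pi$ for $c<0$, by the little Grothendieck inequality and its sharpness (see \cite{Nesterov,BRS}). For this profile, part (a) of Theorem~\ref{thm:main} below is the known result \cite[Theorem~1.3]{BRS}.
\end{exmp}

\section{From one gap to an embedding of Max-3-SAT}\label{sec:embed}

In a sparse solution, each scenario may use its own law for $\x$, provided that the first two moments agree. We will feed each scenario a weighted sum of independent copies of its law and make the weights the new first-stage decision. If a single weight is nonzero, the scenario sees its own law. If the weights are spread out, all scenarios see nearly the same Gaussian law. A formula will decide which case is possible.

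\subsection{Unsatisfiable formulas force spread weights}
A \emph{formula} $\Phi$ is a list of clauses, each a disjunction of three literals on distinct variables among $\nu$ variables. For $\av\in\{\pm1\}^\nu$, let $\unsat_\Phi(\av)$ be the fraction of violated clauses. We call $\Phi$ \emph{far} if $\unsat_\Phi(\av)\ge1/10$ for all $\av$.

Fix $K\in\mathbb N$. Let $\z(\av)\in\{\pm1\}^N$ be the vector of all multilinear monomials in $\av$ of degree at most $3K$. These vectors span $\R^N$. Let $v=(C_1,\dots,C_K)$ be any tuple of clauses. A \emph{label} $\alpha\in\mathcal A:=(\{\pm1\}^3)^K$ assigns values to the variables of each $C_k$, and $\av|_v$ denotes the label induced by $\av$. There is a unique linear form $w_{v,\alpha}$ on $\R^N$, and it has rational coefficients, such that
\[
w_{v,\alpha}(\z(\av))=\mathbf 1[\av|_v=\alpha]\qquad\text{for all }\av .
\]
We write $\w_v=(w_{v,\alpha}(\z))_{\alpha\in\mathcal A}$. Let $\chi(v,\alpha)$ be the number of indices $k$ for which $\alpha_k$ violates $C_k$. A label is \emph{good} if this number is zero, and \emph{bad} otherwise. The symbol $\E_v$ refers to $K$ independent uniformly random clauses of $\Phi$. Put
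\[
\beta(\z):=\E_v\sum_\alpha\chi(v,\alpha)\,w_{v,\alpha}(\z)^2,\qquad\text{so that}\qquad\beta(\z(\av))=K\unsat_\Phi(\av).
\]

\begin{lem}\label{lem:spread}
For each $\varepsilon>0$ there are $K$ and $\Lambda_0$ such that every far formula and every $\z\in\R^N$ satisfy
\[
\E_v\|\w_v\|_\infty^2\le\varepsilon\,\E_v\|\w_v\|^2+\Lambda_0\,\beta(\z).
\]
\end{lem}
The analysis in \cite{BRS} discards the few tuples for which $\|\w_v\|$ is large. With quadratic costs these tuples may carry most of the objective, so we need an inequality that includes them. Steps 1 and 2 below follow \cite{DS}, and Step 3 is a weighted form of the decoding in \cite{GRSW,BRS}.

\begin{proof}
\emph{Step 1: one clause.} Draw a clause $C$ of $\Phi$ and a \emph{question} $o$. With probability $1/2$ the question is a uniformly random variable of $C$, and otherwise it is a blank. The \emph{answer} $\pi(\alpha)$ of $\alpha\in\{\pm1\}^3$ is the value of that variable, or a fixed dummy symbol. For a function $F(C,\alpha)$ supported on satisfying assignments put
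\[
\bar F(C):=\sum_\alpha F(C,\alpha),\quad GF(o,b):=\E_{C|o}\sum_{\pi(\alpha)=b}F(C,\alpha),\quad \|GF\|^2:=\E_o\sum_bGF(o,b)^2 .
\]
We claim that there is an absolute constant $\lambda<1$ with
\begin{equation}\label{eq:contract}
\|GF\|\le\lambda\nn{\bar F}\qquad\text{for all }F\ge0 .
\end{equation}
Normalize $\nn{\bar F}=1$ and put $\zeta:=\E\bar F\in[0,1]$. Write $F=\bar FP$, where each $P(C,\cdot)$ is a probability vector on the satisfying assignments of $C$. Let $G'$ be defined like $G$, but conditionally on a nonblank question. Then $\|GF\|^2=(\zeta^2+\|G'F\|^2)/2$. By Jensen's inequality, $\|G'(HP)\|\le\nn H$ for every real function $H$ of the clause.

Let $\av$ give each variable $o$ a value $b$ that maximizes $G'P(o,b)$. With probability at least $1/10$ the clause $C$ is violated by $\av$, and then every satisfying $\alpha$ differs from $\av$ in one of the three variables. Hence
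\[
\|G'P\|^2\le\E_o\max_bG'P(o,b)\le1-\tfrac1{30}.
\]
Splitting $F=\zeta P+(\bar F-\zeta)P$ gives $\|G'F\|\le\min\{1,\,1-\frac1{60}+\sqrt{1-\zeta^2}\}$. So either $\zeta^2\le1-120^{-2}$ or $\|G'F\|\le1-\frac1{120}$. This proves \eqref{eq:contract} with $\lambda^2=1-120^{-2}/2$.

\emph{Step 2: $K$ clauses.} Let $B\subseteq\irg1K$ have $r$ elements. For $k\in B$ ask an independent question about $C_k$ as above. For $k\notin B$ let the question be $C_k$ and the answer be $\alpha_k$. The resulting operator $G_B$ is a tensor product of copies of $G$ and of the identity.

Let $F\ge0$ be supported on good labels. Replace the factors of $G_B$, one at a time, by summation over $\alpha_k$. When the other arguments are fixed, the factor acts on a nonnegative function. For $k\in B$ we can therefore apply \eqref{eq:contract}, and for $k\notin B$ we use that a sum of squares of nonnegative numbers is at most the square of their sum. This gives
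\begin{equation}\label{eq:tensor}
\|G_BF\|\le\lambda^r\nn{\bar F}.
\end{equation}

\emph{Step 3: decoding.} Choose $B$ uniformly among the $r$-sets, independently of $v$, and then the tuple $o$ of questions. Let $v'$ be a conditionally independent copy of $v$ given $(B,o)$. Denote the answer maps of $v$ and $v'$ by $\pi$ and $\pi'$. We use four facts.
\begin{enumerate}
\item[(i)] Every fibre of $\pi$ has at most $8^r$ elements.
\item[(ii)] Given $v$, two distinct labels lie in the same fibre with probability at most $r/K$. Indeed, $B$ must contain every coordinate in which they differ.
\item[(iii)] For every answer $b$ we have $\sum_{\pi(\alpha)=b}w_{v,\alpha}=\sum_{\pi'(\alpha)=b}w_{v',\alpha}$. At $\z(\av)$ both sides indicate that $\av$ gives the answer $b$ to $o$, and these points span $\R^N$.
\item[(iv)] If $h,h'\ge0$ are functions of the tuple and $\sigma,\sigma'$ select good labels, then
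\[
\E\big[h(v)h'(v')\,\mathbf 1[\pi(\sigma(v))=\pi'(\sigma'(v'))]\big]\le\lambda^{2r}\nn h\nn{h'} .
\]
Given $B$, the left side is $\langle G_BF,G_BF'\rangle$ with $F(v,\alpha)=h(v)\mathbf 1[\alpha=\sigma(v)]$ and $F'$ defined likewise. So this follows from \eqref{eq:tensor}.
\end{enumerate}
Fix $\z$. Order the good labels $\sigma_1(v),\sigma_2(v),\dots$ so that $h_l(v):=|w_{v,\sigma_l(v)}|$ is nonincreasing in $l$. Put $R(v):=\|\w_v\|$, and let $R_0(v)$ be the norm of the part of $\w_v$ on bad labels. Then $\nn{R_0}^2\le\beta(\z)$.

Let $\kappa$ be the maximum of $\min\{|w_{v,\alpha}|,|w_{v,\alpha'}|\}$ over distinct labels in a common fibre of $\pi$. Then $\kappa^4$ is at most the sum of $w_{v,\alpha}^2w_{v,\alpha'}^2$ over such pairs. By (ii), $\E[\kappa^4\mid v]\le(r/K)R(v)^4$, and so $\nn\kappa\le(r/K)^{1/4}\nn R$.

By (i), the sum of $\w_v$ over a fibre differs by at most $e:=8^r(\kappa+R_0(v))$ from a good entry of largest modulus in that fibre (from zero, if there is no good entry). Let $e'$ be the same quantity for $v'$; it has the same law as $e$. Apply (iii) to the fibre of $\sigma_1(v)$. Since $h_l\le R/\sqrt l$, we obtain for every $\ell\le7^K$
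\[
h_1(v)\le e+e'+\frac{R(v')}{\sqrt\ell}+\sum_{l=1}^{\ell}h_l(v')\,\mathbf 1[\pi(\sigma_1(v))=\pi'(\sigma_l(v'))].
\]
Multiply by $h_1(v)$ and take expectations. Cauchy--Schwarz, (iv) and $\sum_{l\le\ell}\nn{h_l}\le\sqrt\ell\,\nn R$ give
\[
\nn{h_1}\le\Big(2\cdot8^r(r/K)^{1/4}+\ell^{-1/2}+\lambda^{2r}\ell^{1/2}\Big)\nn R+2\cdot8^r\nn{R_0}.
\]
Choose $\ell$, then $r$, then $K$, so that the bracket is at most $\sqrt{\varepsilon/2}$. As $\|\w_v\|_\infty^2\le h_1^2+R_0^2$, the lemma follows with $\Lambda_0=8^{2r+1}+1$.
\end{proof}

We use the central limit theorem in a form that is homogeneous in the same way.

\begin{lem}\label{lem:clt}
Let $\bxi_1,\bxi_2,\dots$ be independent copies of a finitely supported, centered random vector with covariance $\Sigma$. For each $\eta>0$ there is $M_0$ such that every finite vector $\w$ satisfies
\[
W_2\Big(\sum_jw_j\bxi_j,\ \|\w\|\,\Sigma^{1/2}\g\Big)^2\le\eta^2\|\w\|^2+M_0\|\w\|_\infty^2 .
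\]
\end{lem}
\begin{proof}
We may assume $\|\w\|=1$. Along any sequence with $\|\w\|_\infty\to0$, the sums converge in law to $\Sigma^{1/2}\g$ by the Lindeberg--Feller theorem. Their second moments are constant, so they converge in $W_2$ \cite[Theorem~6.9]{Villani}. Hence the distance is at most $\eta$ when $\|\w\|_\infty\le\tau$, for a suitable $\tau>0$. The squared distance never exceeds $2\tr\Sigma$, so $M_0=2\tr\Sigma/\tau^2$ will do.
\end{proof}

\subsection{The embedding}
Consider a sparse solution \eqref{eq:blocks} and put $\Sigma:=\Xb-\bar\x\bar\x\T\succeq0$. Each $\DD_i$ is closed and convex, so $\bar\x\in\DD$. Let $\Pi$ be the Euclidean projection onto $\DD$. We define the \emph{Gaussian bound} of the solution by
\begin{equation}\label{eq:gauss}
\gamma:=\inf_{t\in\R,\ \tau\ge0}\E f\big(\Pi(t\bar\x+\tau\Sigma^{1/2}\g)\big)\ \ge\ \val(I).
\end{equation}

\begin{thm}\label{thm:embed}
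Let $I\in\II(\mu)$ have a sparse solution with value below $c$ and Gaussian bound above $s$. Then there are constants $k\in\mathbb N$, $c_0<c$ and $\Lambda>10(c-c_0)$ with the following property. For each $\nu\ge3$ there are a constraint system with $\Theta(\nu^k)$ scenarios and $O(\nu^k)$ first-stage variables, and feasible points $P(\av)$, $\av\in\{\pm1\}^\nu$, of this system. For each formula $\Phi$ on $\nu$ variables one can compute in polynomial time an instance $J_\Phi\in\II(\mu)$ with this constraint system, such that:
\begin{enumerate}
\item[(a)] each first-stage coordinate of $P(\av)$, and the pair $(\Tb\x,\y)$ of each scenario, depends on at most $k$ entries of $\av$;
\item[(b)] the objective of $J_\Phi$ at $P(\av)$ equals $c_0+\Lambda\unsat_\Phi(\av)$;
\item[(c)] if $\Phi$ is far, then $\val(J_\Phi)>s$.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Choice of constants.} Let $c_1$ be the value of the sparse solution. Choose a rational $\delta>0$ with $c_1+6\delta<c$ and $\gamma-\delta>s$. In \eqref{eq:compare} a constant $M>0$ will appear that depends only on $I$, $\bar\x$ and $\Xb$. Choose $\eta\in(0,1]$ with $3M^2\eta^2\le\delta^2$.

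By the definition of $\MM_i$, the $i$-th block is a limit of moment matrices of finitely supported laws on $\PP_i$. Rational points are dense in $\DD_i$, and $f_i$ is continuous there. We may therefore round the probabilities and the $\x$-parts of the atoms, and then choose nearly optimal $\y$-parts. This gives finite spaces $\Omega_i$ with rational probabilities, and random points $(\m_i+\bxi^i,\y^i)\in\PP_i$ on them, where $\m_i$ is rational and $\bxi^i$ is rational and centered with covariance $\Sigma_i$. They can be chosen so that
\begin{equation}\label{eq:approx}
\|\m_i-\bar\x\|\le\eta,\qquad\|\Sigma_i^{1/2}-\Sigma^{1/2}\|\le\eta,
\end{equation}
and so that
\[
c_2:=\sum_ip_i\,\E\big[(\m_i+\bxi^i)\T\Ab(\m_i+\bxi^i)+q_i(\Tb_i(\m_i+\bxi^i),\y^i)\big]<c_1+\delta .
\]
Let $M_0>0$ serve in Lemma~\ref{lem:clt} for $\eta$ and all $\bxi^i$. Take $K$ and $\Lambda_0$ from Lemma~\ref{lem:spread} for $\varepsilon=\eta^2/M_0$. Put $k:=3K$ and $c_0:=c_2+5\delta<c$. Finally choose a rational $\Lambda_1\ge M^2M_0\Lambda_0/\delta$ such that $\Lambda:=K\Lambda_1>10(c-c_0)$.

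\emph{Construction.} The first-stage vector is $(t,\z)\in\R\times\R^N$. There is one scenario $(i,v,\omega)$ for each scenario $i$ of $I$, each $K$-tuple $v$ of clauses on $\nu$ variables, and each $\omega\in\Omega_i^{\mathcal A}$. It carries the recourse problem $(\ZZ_i,q_i)$, and its technology matrix maps $(t,\z)$ to $\Tb_i\x^i(v,\omega)$, where
\[
\x^i(v,\omega):=t\,\m_i+\sum_{\alpha\in\mathcal A}w_{v,\alpha}(\z)\,\bxi^i(\omega_\alpha).
\]
This system does not depend on $\Phi$. Given $\Phi$, let $v$ be distributed as in $\E_v$ and let $\omega$ independently have the product law. The scenario $(i,v,\omega)$ receives the probability $p_i\Pr(v)\Pr(\omega)$, so the profile is $\mu$. With $\rho^2:=t^2+\E_v\|\w_v\|^2$, the first-stage cost is
\[
\sum_ip_i\,\E\big[(\x^i)\T\Ab\x^i\big]+2\delta\rho^2+\Lambda_1\beta(\z)+\frac\delta N\|\z\|^2 .
\]
This is a rational positive definite form in $(t,\z)$. All data can be computed in polynomial time, because $K$ and the $\Omega_i$ are fixed.

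\emph{Proof of (a) and (b).} Define $P(\av)$ by $t=1$, $\z=\z(\av)$ and $\y_{(i,v,\omega)}=\y^i(\omega_\alpha)$ with $\alpha=\av|_v$. Then $\x^i(v,\omega)=\m_i+\bxi^i(\omega_\alpha)$, so the point is feasible and (a) holds. We have $\rho^2=2$ and $\|\z\|^2=N$. The objective is therefore $c_2+5\delta+K\Lambda_1\unsat_\Phi(\av)$, which is (b).

\emph{Proof of (c).} Let $\Phi$ be far and take any feasible point of $J_\Phi$. Then $\x^i\in\DD_i$ for all $i$ and all outcomes, and the objective is at least
\begin{equation}\label{eq:obj}
\sum_ip_i\,\E f_i(\x^i)+2\delta\rho^2+\Lambda_1\beta(\z).
\end{equation}
We compare all $\x^i$ with the single random vector $\x^*:=t\bar\x+\|\w_v\|\Sigma^{1/2}\g$, where $\g$ is independent of $v$. Apply Lemma~\ref{lem:clt} conditionally on $v$, and then Lemma~\ref{lem:spread}. This gives
\[
W_2\big(\x^i,\ t\m_i+\|\w_v\|\Sigma_i^{1/2}\g\big)^2\le2\eta^2\rho^2+M_0\Lambda_0\beta(\z).
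\]
By \eqref{eq:approx}, the second vector is within $\eta\rho$ of $\x^*$ in $L^2$. Hence
\[
W_2(\x^i,\x^*)^2\le D^2:=6\eta^2\rho^2+2M_0\Lambda_0\beta(\z).
\]
The vector $\x^*$ may violate the constraints, so we project it. By Hoffman's bound \cite{Hoffman} there is a constant $H$, depending only on $I$, with $\dist(\x,\DD)\le H\sum_j\dist(\x,\DD_j)$ for all $\x$. Since $\x^j\in\DD_j$, we have $\nn{\dist(\x^*,\DD_j)}\le D$. With $S$ the number of scenarios of $I$, it follows that
\[
W_2(\x^i,\Pi\x^*)\le(1+HS)D .
\]
Each $f_i$ satisfies an estimate of the form \eqref{eq:lip} on $\DD_i$. Because $\eta\le1$, both $\nn{\x^i}$ and $\nn{\x^*}$ are at most $(1+\|\bar\x\|+\|\Sigma^{1/2}\|)\rho$. Also $\|\Pi\x^*\|\le\|\Pi\oo\|+\|\x^*\|$. An optimal coupling and Cauchy--Schwarz now give
\begin{equation}\label{eq:compare}
|\E f_i(\x^i)-\E f_i(\Pi\x^*)|\le M(1+\rho)D,
\end{equation}
where $M$ depends only on $I$, $\bar\x$ and $\Xb$, as announced. By the choice of $\eta$ and $\Lambda_1$,
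\[
M(1+\rho)D\le\delta(1+\rho^2)+\frac{M^2D^2}{2\delta}\le\delta+2\delta\rho^2+\Lambda_1\beta(\z).
\]
So \eqref{eq:obj} is at least $\E f(\Pi\x^*)-\delta$. Conditionally on $v$, the vector $\x^*$ is one of those in \eqref{eq:gauss}. Therefore $\val(J_\Phi)\ge\gamma-\delta>s$.
\end{proof}

\section{Main result: the sparse guarantee cannot be improved}\label{sec:main}

\subsection{Lower bounds and outer approximations}
We use three published results on Max-3-SAT. The \emph{psd rank} of a matrix is the least $r$ for which its entries can be written as $\mathsf U_i\bullet\mathsf V_j$ with positive semidefinite $r\times r$ matrices.
\begin{enumerate}
\item[(F1)] It is NP-hard to distinguish satisfiable formulas from far ones \cite{Hastad}.
\item[(F2)] There is $\theta_0>0$ such that, for all large $\nu$, there are a far formula $\Phi$ and a linear functional $\tilde\E$ on the functions on $\{\pm1\}^\nu$ with $\tilde\E1=1$, $\tilde\E\unsat_\Phi=0$, and $\tilde\E h^2\ge0$ for all $h$ of degree at most $\theta_0\nu$ \cite{Grigoriev,Schoenebeck}.
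\item[(F3)] For each $\varepsilon\in(0,1/10)$ there is $\theta_1>0$ such that, for infinitely many $\nu$, the matrix $(\unsat_\Phi(\av)-\varepsilon)$, indexed by far formulas and by assignments, has psd rank at least $\nu^{\theta_1\log\nu/\log\log\nu}$ \cite[Section~6]{LRS}.
\end{enumerate}

\begin{thm}\label{thm:main}
Let $\mu$ be a profile of regular recourse problems and let $c<s<\Gamma_\mu(c)$. There is $\theta>0$ such that the following hold.
\begin{enumerate}
\item[(a)] On $\II(\mu)$ it is NP-hard to distinguish $\val(J)<c$ from $\val(J)>s$.
\item[(b)] For infinitely many $S$ there is $J\in\II(\mu)$ with $S$ scenarios and $O(S)$ first-stage variables such that $\val(J)>s$ and $\den_d(J)<c$ for all $d\le S^\theta$.
\item[(c)] For infinitely many $S$ there is a constraint system with $S$ scenarios and $O(S)$ first-stage variables with the following property. For each of its semidefinite relaxations of size at most $S^{\theta\log S/\log\log S}$, some $J\in\II(\mu)$ with these constraints has $\val(J)>s$ and relaxation bound below $c$.
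\end{enumerate}
\end{thm}
\begin{proof}
There is $I\in\II(\mu)$ with $\spb(I)<c$ and $\val(I)>s$. By \eqref{eq:gauss}, Theorem~\ref{thm:embed} applies.

(a) If $\Phi$ is satisfiable, then $\val(J_\Phi)\le c_0<c$. If $\Phi$ is far, then $\val(J_\Phi)>s$. Now use (F1).

(b) Take $\Phi$ and $\tilde\E$ from (F2), let $d\le\theta_0\nu/(2k)$, and put $\LL(g):=\tilde\E[g(P(\av))]$. Consider $h$ and $g\ne0$ as in \eqref{eq:dense}. The function $g(P(\av))$ is nonnegative, because every $P(\av)$ is feasible. It depends on at most $kd$ entries of $\av$, so its square root has degree at most $kd$. The function $h(P(\av))$ also has degree at most $kd$. Thus $(h^2g)(P(\av))$ is the square of a function of degree at most $2kd\le\theta_0\nu$, and \eqref{eq:dense} holds. By Theorem~\ref{thm:embed}(b), $\LL$ gives the objective the value $c_0<c$. The claim follows since $S=\Theta(\nu^k)$.

(c) We use the embedding as an affine reduction in the sense of \cite{BPZ}. Let $\mathcal Q$ be a relaxation of size $r$ of the system in Theorem~\ref{thm:embed}. Suppose that its bound for $J_\Phi$ is at least $c$ for all far $\Phi$. After passing to the smallest face of the semidefinite cone that contains the slice defining $\mathcal Q$, we may assume that this slice is strictly feasible. By conic duality, as in \cite{GPT}, the objective minus $c$ agrees on the slice with a function $\mathsf V\mapsto\mathsf U_\Phi\bullet\mathsf V+u_\Phi$, where $\mathsf U_\Phi\succeq0$ and $u_\Phi\ge0$. Choose a preimage $\mathsf V_\av\succeq0$ of the tuple of $P(\av)$. With $\varepsilon:=(c-c_0)/\Lambda\in(0,1/10)$ we get
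\[
\Lambda\big(\unsat_\Phi(\av)-\varepsilon\big)=\mathsf U_\Phi\bullet\mathsf V_\av+u_\Phi .
\]
So the matrix in (F3) has psd rank at most $r+1$. Since $S=\Theta(\nu^k)$, the claim follows for small $\theta$.
\end{proof}

In particular, $\Gamma_\mu$ is unchanged if $\spb$ is replaced by $\den_d$ in its definition, for any fixed $d$. This follows from Lemma~\ref{lem:NT} and the proof of (b), which does not use $c<s$.

\begin{rem}
Part (a) gives a sharp threshold whenever the sparse bound can be computed to a fixed accuracy $\varepsilon$ in polynomial time. In that case the sparse bound distinguishes $\val<c-2\varepsilon$ from $\val>\Gamma_\mu(c)$. An example is given by $\ZZ_i=\R^m\times\YY_i$ and $q_i=\uu\T\y+\y\T\Cb_i\y$, with rational polytopes $\YY_i$ from a fixed list. There, positive semidefinite completion \cite{Grone} lets us eliminate $\x=-\frac12\Ab^{-1}\sum_ip_i\Tb_i\T\y_i$. What remains is linear optimization over the positive semidefinite moment matrices of $(1,\y_1,\dots,\y_S)$ whose blocks for the individual $(1,\y_i)$ lie in fixed compact convex semialgebraic sets. The ellipsoid method applies to this problem \cite{GLS}.
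\end{rem}

\subsection{A matching upper bound}
The inner approximations in \cite{Gabl} serve to produce upper bounds. The Gaussian bound \eqref{eq:gauss} is an upper bound that needs only $\bar\x$, $\Xb$ and two scalar parameters. It attains the worst-case guarantee for every profile.

\begin{thm}\label{thm:round}
Let $\mu$ be a profile of regular recourse problems and let $I\in\II(\mu)$. Every sparse solution of $I$ with value below $c$ has Gaussian bound $\gamma\le\Gamma_\mu(c)$.
\end{thm}
\begin{proof}
Otherwise choose a real $s$ with $\Gamma_\mu(c)<s<\gamma$ and apply Theorem~\ref{thm:embed}. The proof of Theorem~\ref{thm:main}(b) gives $J\in\II(\mu)$ with $\den_1(J)<c$ and $\val(J)>s$. By Lemma~\ref{lem:NT} we have $\spb(J)<c$. This contradicts the definition of $\Gamma_\mu(c)$.
\end{proof}

No upper bound can have a better guarantee in terms of $c$, since the optimal value itself has none. We make no claim about the cost of finding the best $t$ and $\tau$.

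\section{Random instances}\label{sec:random}

The instances of Theorem~\ref{thm:main} are highly structured. We now show that the full model also gains nothing in the limit on a simple random family. A related phenomenon was found in \cite{BKW} for a random quadratic form on the nonnegative part of the sphere.

Fix $m\ge2$ and a symmetric $m\times m$ matrix $\Cb$. Let every scenario have $\ZZ=\R^m\times\Delta$ and $q(\uu,\y)=\uu\T\y+\y\T\Cb\y$. The value function $\varphi$ is $1$-Lipschitz. Let $\Ab=\Ib$ and $p_i=1/S$, and let the $\Tb_i\in\R^{m\times n}$ have independent standard Gaussian entries. Rationality plays no role here. Let $\full(I)$ be the bound obtained by requiring, in addition to \eqref{eq:blocks}, a positive semidefinite completion whose blocks $\Yb_{ij}$ are entrywise nonnegative. It is at least as strong as both the sparse bound and the full model. Define
\[
\gamma_\infty:=\min_{\tau\ge0}\big\{\tau^2+\E\varphi(\tau\g)\big\},\qquad
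\sigma_\infty:=\inf_{\tau\ge0,\ \bxi}\big\{\tau^2+\E\varphi(\bxi):\E\bxi=\oo,\ \E\bxi\bxi\T=\tau^2\Ib\big\}.
\]

\begin{thm}\label{thm:random}
Let $n\to\infty$, $S/n\to\infty$ and $(\log S)/n\to0$. Then, in probability,
\[
\spb(I)\to\sigma_\infty,\qquad\full(I)\to\sigma_\infty,\qquad\val(I)\to\gamma_\infty .
\]
If $\gamma_\infty<\varphi(\oo)$, then $\sigma_\infty<\gamma_\infty$.
\end{thm}
\begin{proof}
With probability tending to one, uniformly in $\Xb\succeq0$ and in $i,j$,
\begin{equation}\label{eq:conc}
\Big\|\frac1S\sum_i\Tb_i\Big\|=o(1),\quad\frac1S\sum_i\Tb_i\Xb\Tb_i\T=(\tr\Xb)(\Ib+o(1)),\quad\frac1n\Tb_i\Tb_j\T=\delta_{ij}\Ib+o(1).
\end{equation}
The first quantity has mean square $mn/S$. The second statement holds because the sample covariance of the $\Tb_i\in\R^{mn}$ tends to the identity in operator norm. The third follows from Bernstein's inequality and a union bound. See \cite{Vershynin} for these estimates.

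\emph{Lower bound for $\spb$.} Take a sparse solution and put $\tau^2:=\tr\Xb\ge\|\bar\x\|^2$. If $\tau=0$, its value is at least $\varphi(\oo)\ge\sigma_\infty$. Otherwise represent the blocks, to arbitrary accuracy, by random points $(\x^i,\y^i)\in\PP_i$, and let $\uu$ be the uniform mixture of the vectors $\Tb_i\x^i$. Up to that accuracy, the value is at least $\tau^2+\E\varphi(\uu)$. By \eqref{eq:conc}, $\|\E\uu\|=o(1)\tau$ and $\E\uu\uu\T=\tau^2(\Ib+o(1))$. So the value is at least $\tau^2+\varphi(\oo)-\sqrt{2m}\,\tau$. Since $\spb(I)\le\val(I)\le\varphi(\oo)$, only $\tau\le\sqrt{2m}$ matters. The vector $\bxi:=\tau\operatorname{Cov}(\uu)^{-1/2}(\uu-\E\uu)$ is admissible for $\sigma_\infty$, and $\nn{\bxi-\uu}=o(1)$. Hence $\spb(I)\ge\sigma_\infty-o(1)$.

\emph{Upper bound for $\full$.} Fix $\varepsilon>0$. Choose an admissible pair $\tau,\bxi$ and a random $\y\in\Delta$ with $\tau^2+\E q(\bxi,\y)<\sigma_\infty+\varepsilon$. After a small perturbation we have $\tau>0$, and all entries of $\bar\y:=\E\y$ are positive. Put $\Hb:=\tau^{-2}\E\y\bxi\T$ and $\Gb_i:=\Tb_i\Tb_i\T/n$, and define
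\[
\x:=\frac{\tau}{\sqrt n}\,\g,\qquad\y_i:=\bar\y+\Hb\Gb_i^{-1/2}\Tb_i\x+\bm\zeta_i .
\]
Here the $\bm\zeta_i$ are centered Gaussian vectors with the covariance of $\y-\Hb\bxi$, independent of each other and of $\g$. For fixed $\Tb_1,\dots,\Tb_S$, the moment matrix of $(1,\x,\y_1,\dots,\y_S)$ is positive semidefinite. The pair $(\Tb_i\x,\y_i)$ has the same first two moments as $(\Gb_i^{1/2}\bxi,\y)$, and $\Tb_i$ is onto. So the blocks lie in $\MM_i$ by Lemma~\ref{lem:NT}. For $i\ne j$,
\[
\Yb_{ij}=\bar\y\bar\y\T+\frac{\tau^2}n\,\Hb\Gb_i^{-1/2}\Tb_i\Tb_j\T\Gb_j^{-1/2}\Hb\T=\bar\y\bar\y\T+o(1),
\]
which is entrywise positive. Since $\Gb_i=\Ib+o(1)$, we get $\full(I)\le\sigma_\infty+\varepsilon+o(1)$.

\emph{The optimal value.} As above, only $\|\x\|\le\sqrt{2m}$ matters. For such a fixed $\x$, the average $S^{-1}\sum_i\varphi(\Tb_i\x)$ has mean $\E\varphi(\|\x\|\g)$ and is a $\sqrt{2m/S}$-Lipschitz function of the Gaussian entries. It deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-\varepsilon^2S/(4m)}$. By \eqref{eq:conc} it is $\sqrt{2m}$-Lipschitz in $\x$. A union bound over an $\varepsilon$-net of size $e^{O(n)}$ gives uniform convergence on the ball, and so $\val(I)\to\gamma_\infty$.

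\emph{Strictness.} Suppose that $\sigma_\infty=\gamma_\infty<\varphi(\oo)$. Then a nondegenerate Gaussian law attains $\sigma_\infty$. Let $h$ be a bounded function supported in a ball and orthogonal to all quadratic polynomials. Adding small positive or negative multiples of $h$ to the Gaussian density preserves admissibility, so $\int\varphi h=0$. Hence $\varphi$ is a quadratic polynomial. Being Lipschitz, it is affine, and then $\gamma_\infty=\varphi(\oo)$, a contradiction.
\end{proof}

\begin{exmp}
Let $\Cb=\mathsf O$, so that $\varphi(\uu)=\min_ju_j$ and $\gamma_\infty=-\frac14(\E\max_jg_j)^2$. For admissible $\bxi$ and random $\y\in\Delta$, Cauchy--Schwarz on $\e^\perp$ gives
\[
\E\bxi\T\y=\E\bxi\T(\y-\e/m)\ge-\tau(m-1)/\sqrt m .
\]
Equality holds if $\y$ is a uniformly random vertex and $\bxi=-\tau\sqrt m(\y-\e/m)\pm\tau\e/\sqrt m$ with an independent fair sign. So $\sigma_\infty=-(m-1)^2/(4m)$. The two bounds agree in the limit, and both are off by a factor of order $m/\log m$.
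\end{exmp}

\section*{Conclusion}
For every profile of regular recourse problems, the worst-case completability gap is shared by the dense hierarchy and is not reduced by any semidefinite outer approximation of polynomial size. Unless $\mathrm P=\mathrm{NP}$, it is not reduced by any polynomial-time bound either, and Gaussian rounding matches it from above. Agreement between the sparse and the full model is therefore no evidence that either is tight.

The results have limits. The constants in Theorem~\ref{thm:embed} are very large, and the construction needs general technology matrices and a growing first-stage dimension. Applied to a two-stage standard quadratic problem, it keeps the scenario problems but does not return a problem of that special form. Stronger relaxations can thus still help on individual instances and on narrower classes. Theorem~\ref{thm:random} concerns a different distribution from those sampled in \cite{BGMP,Gabl}, and it remains to be seen whether the near-orthogonality of scenarios that drives its proof also accounts for those data.

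\end{document}
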